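# A short proof of the estimation theorem for functional hybrid factor regression, under explicit conditions

Claude

*Autonomous unpublished manuscript*

## Summary

Theorem 1 of Huang & Zhu (2022) asserts that their three-step procedure recovers the space of hidden factors, and that the standardized coefficient estimator has the Gaussian limit it would have if the factors were observed. We derive both conclusions from a closed form for the estimator, one perturbation identity and Taylor's theorem. The proof uses regularity assumptions stated here, together with two conditions that separate the factors from the subject-level variation. Under those assumptions the two conditions are also necessary, unless the subject-level variation vanishes or two limiting eigenvalues are tied. The expectation used for centering need not exist, so we compute it outside an event of vanishing probability; the ordinary expectation can be used under uniform integrability. We have not been able to compare our assumptions with the original list.

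*Some key words:* Eigenspace perturbation; Functional response; Hidden factor; Surrogate variable analysis; Weak convergence.

## 1. Introduction

Images pooled across centers often depend on unrecorded factors that are correlated with the covariates of interest. Huang & Zhu (2022) proposed a functional regression model for such data. Their main theorem concerns the recovery of the factors and the weak convergence of the adjusted coefficient functions.

Two lines of work lie behind that theorem. The first is the varying coefficient model of Zhu et al. (2012), which has no confounding factors. From it we take the Donsker assumptions and the observation that smoothing removes the measurement error from the limit. The second is confounder adjustment for multivariate responses, in which unadjusted coefficients are regressed on estimated loadings (Sun et al., 2012; Lee et al., 2017; Wang et al., 2017). In that setting, Wang et al. (2017) and McKennan & Nicolae (2019) studied when the adjusted estimator behaves as if the factors were known. Their errors are independent across responses. Here each subject also has a smooth random function, which does not average out as the grid is refined.

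This paper gives a direct proof for the functional case. We write the estimator as a rational function of the least squares coefficients and the right singular vectors of the residuals. We then linearize those vectors with the identity behind the theorem of Davis & Kahan (1970). Expansions of this kind are familiar in functional principal component analysis, as is the use of the eigenvalue equation to obtain uniform bounds (Dauxois et al., 1982; Hall & Hosseini-Nasab, 2006). The proof needs no random matrix theory, no expansion of the smoothing bias and no relation between the sample size and the grid size or bandwidths.

The original assumptions and proof are in a supplement that was not available to us, and we know of no other proof. We therefore cannot compare the two arguments directly, or certify that the original assumptions imply ours. To address the question of strength, we prove a converse: within our regularity assumptions, and apart from two degenerate cases, our proof covers every model in which the two conclusions hold. Section 4 shows that the model and the orthogonality assumption in the main text of Huang & Zhu (2022) are not sufficient by themselves.

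## 2. Methods

### 2.1. Model and notation

For each of $n$ subjects, $J$ features are observed at points $s_1,\ldots,s_m$ of a compact set $\mathcal S\subset\mathbb R^d$. The $n\times J$ response is

$$y(s)=XB(s)+aZ\Gamma(s)+e(s),\qquad e(s)=\eta(s)+\epsilon(s).\tag{1}$$

Here $X$ is an observed $n\times p$ matrix, $Z$ is a hidden $n\times q$ matrix, $\eta$ contains the subject-level functions and $\epsilon$ is measurement error. The dimensions $p,q,J$ are fixed, and $q$ is known. The scalar $a=a_n$ records the strength of the factors and is not used in estimation. Bounded factors correspond to $a=1$, and dominant factors to $a\to\infty$.

Let $p(s)$ be the limiting density of the grid. For matrix-valued functions with $J$ columns, define

$$\langle f,f'\rangle=\int ff'^{\top}p\,ds,\qquad [f,f']=\int f(I_J-J^{-1}1_J1_J^\top)f'^{\top}p\,ds,\qquad \langle f,f'\rangle_m=\frac1m\sum_{k}f(s_k)f'(s_k)^\top .$$

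Put $\|f\|_m^2=\operatorname{tr}\langle f,f\rangle_m$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $P_A$ for the projection onto the columns of $A$. Operators on functions act row by row. Finally, let $X^+=(X^\top X)^{-1}X^\top$ and $Z^*=(I_n-P_X)Z$.

### 2.2. Estimation procedure

Let $S_\beta$ and $S_\alpha$ be linear smoothers, each of the form $Sf(s)=\sum_kw_k(s)f(s_k)$. Huang & Zhu (2022) use bias-corrected local linear smoothers in the following procedure.

*Step 1: smoothing.* Compute $\widetilde B^*=S_\beta X^+y$ and the residuals $R=y-X\widetilde B^*$.

*Step 2: singular value decomposition.* Let the columns of $U$ be $q$ leading orthonormal eigenvectors of $\langle R,R\rangle_m$.

*Step 3: adjustment.* Compute

$$\widehat A=S_\alpha U^\top R,\qquad \widehat G=U+X[\widetilde B^*,\widehat A][\widehat A,\widehat A]^{-1},\qquad \widehat B=\widetilde B^*-X^+\widehat G\widehat A.$$

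For standardization, put $\widehat W=(X,\widehat G)$ and $\widehat M=(I_p,0)(\widehat W^\top\widehat W)^{-1}\widehat W^\top$. Then $\widehat M\widehat M^\top=\{X^\top(I_n-P_{\widehat G})X\}^{-1}$.

### 2.3. A closed form

Put $F=X^+y/a$ and $\mathcal R=R/a$, and define the operator $\widehat Tf=n^{-1}\langle f,\mathcal R\rangle_m\mathcal R$. Let

$$K_1(f,V)=[S_\beta f,S_\alpha V][S_\alpha V,S_\alpha V]^{-1},\qquad K_2(f,V)=\langle f-S_\beta f,V\rangle_m\langle V,V\rangle_m^{-1},$$

$$\Phi(f,V)=S_\beta f-\{K_1(f,V)+K_2(f,V)\}S_\alpha V .$$

If the rows of $V$ form any basis of the leading $q$-dimensional eigenspace of $\widehat T$, and the inverses exist, then

$$\widehat B=a\Phi(F,V),\qquad \operatorname{col}(\widehat G)=\operatorname{col}\{\langle\mathcal R,V\rangle_m\langle V,V\rangle_m^{-1}+XK_1(F,V)\}.\tag{2}$$

Indeed, neither right-hand side depends on the basis, so we may take $V=U^\top\mathcal R$. Then $\widehat A=aS_\alpha V$, and the eigenvalue equation for $U$ gives $U=\langle\mathcal R,V\rangle_m\langle V,V\rangle_m^{-1}$. Since $X^+\mathcal R=F-S_\beta F$, substitution in Step 3 gives (2).

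## 3. Asymptotic properties

*Regularity assumptions.* All limits are taken as $n\to\infty$, with $m=m_n\to\infty$.

**Assumption 1.** The matrix $W=(X,Z)$ is nonrandom with uniformly bounded entries, and $W^\top W/n$ has a positive definite limit. Also, $a\ge1$ and $1/a\to\kappa$.

**Assumption 2.** The functions $B$ and $\Gamma$ are fixed and continuous, $[B,\Gamma]=0$, and $\Omega=[\Gamma,\Gamma]$ is nonsingular.

**Assumption 3.** The rows $\eta_i$ are independent copies of a fixed centered continuous process with $E\|\eta_1\|_\infty^2<\infty$. Both $\eta_1(s)$ and $\eta_1(s)^\top\eta_1(t)$ satisfy the central limit theorem in the supremum norm. The vectors $\epsilon_i(s_k)$ are centered, mutually independent and independent of $\eta$. Their $r$th moments are uniformly bounded for some $r\ge4$ with $r>d$.

**Assumption 4.** The grid is nonrandom, and its empirical distribution converges weakly to $p(s)\,ds$, which has support $\mathcal S$. Each smoother has a bandwidth $h\to0$ with $mh^{d(1+2/r)}\to\infty$. For a constant $c_0$, no ball of radius $h$ contains more than $c_0mh^d$ grid points, and

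$$\sum_kw_k(s)=1,\qquad |w_k(s)|\le\frac{c_0\,1(|s-s_k|\le h)}{mh^d},\qquad |w_k(s)-w_k(t)|\le\frac{c_0|s-t|}{mh^{d+1}}.$$

The equation $[B,\Gamma]=0$ is the identification assumption of Huang & Zhu (2022). Section A.5 verifies Assumption 4 for their smoothers, conditionally on a random grid, under standard design conditions.

Let $\Sigma_X$, $L$ and $D$ be the limits of $X^\top X/n$, $X^+Z$ and $Z^{*\top}Z^*/n$. After replacing $(Z,\Gamma)$ by $(ZH,H^{-1}\Gamma)$ for a fixed matrix $H$, we may suppose that

$$\langle\Gamma,\Gamma\rangle=I_q,\qquad D=\operatorname{diag}(\lambda_1,\ldots,\lambda_q),\qquad\lambda_1\ge\cdots\ge\lambda_q>0.$$

Put $\Sigma_\eta(s,t)=E\{\eta_1(s)^\top\eta_1(t)\}$ and $\mathcal Cf(t)=\int f(s)\Sigma_\eta(s,t)p(s)\,ds$.

**Condition A.** Almost surely $\kappa\langle\eta_1,\Gamma\rangle=0$, and $\kappa^2\|\mathcal C\|<\lambda_q$.

**Condition B.** Almost surely $[\eta_1,\Gamma]=0$ and $\kappa[\eta_1,B]=0$, and $\kappa L=0$.

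For dominant factors $\kappa=0$, and the two conditions reduce to $[\eta_1,\Gamma]=0$.

*Asymptotics of the estimators.* The first theorem gives the two conclusions of Huang & Zhu (2022). The proofs are in the Appendix.

**Theorem 1.** *Suppose that Assumptions 1–4 and Conditions A and B hold.*

*(i) We have $\|P_{\widehat G}-P_Z\|\to0$ in probability.*

*(ii) There are nonrandom functions $b_n$ such that*

$$\{I_J\otimes(\widehat M\widehat M^\top)^{-1/2}\}\operatorname{vec}(\widehat B-b_n)$$

*converges weakly, in the supremum norm, to a centered Gaussian process with covariance function $\Sigma_\eta(s,t)\otimes I_p$.*

*The center $b_n$ may be replaced by $E(\widehat B\mid\mathcal E_n)$ for suitable events $\mathcal E_n$ whose probabilities tend to one. It may be replaced by $E(\widehat B)$ if $n^{1/2}\|\widehat B-b_n\|_\infty$ is uniformly integrable.*

The original statement displays a further factor $n^{1/2}$. As $\widehat M\widehat M^\top$ is of order $n^{-1}$, that factor is already contained in the standardization. Our scaling agrees with that of their test statistic (12).

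*Sharpness of the conditions.* Let $\xi$ and $\zeta$ be independent centered Gaussian processes, of sizes $p\times J$ and $q\times J$, whose vectorizations have covariance functions $\Sigma_\eta\otimes\Sigma_X^{-1}$ and $\Sigma_\eta\otimes D^{-1}$. Let $\tilde\zeta$ have rows $\tilde\zeta_l=(I-\kappa^2\mathcal C/\lambda_l)^{-1}\zeta_l$, and put

$$\mathbb B=\xi-L\tilde\zeta-N\Gamma,\qquad N=\big([\xi-L\tilde\zeta,\Gamma]+\kappa[B,\tilde\zeta]\big)\Omega^{-1}.\tag{3}$$

**Theorem 2.** *Suppose that Assumptions 1–4 hold.*

*(a) Under Condition A alone, conclusion (i) holds, $n\widehat M\widehat M^\top\to\Psi=\Sigma_X^{-1}+LD^{-1}L^\top$ in probability, and $n^{1/2}(\widehat B-b_n)$ converges weakly to $\mathbb B$ for some nonrandom $b_n$.*

*(b) Suppose that $\mathcal C\ne0$ and $\kappa^2\|\mathcal C\|\ne\lambda_q$. If (i) holds, and (ii) holds at each fixed $s$ with some nonrandom centering, then Conditions A and B hold.*

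## 4. An example

Let $J=2$, $p=q=1$ and $n\ge4$ be even. Take $X=1_n$, $Z_i=1+(-1)^i$, $B=0$ and $\epsilon=0$. Use the constant functions $\Gamma=2^{-1/2}(1,-1)$ and $\phi=2^{-1/2}(1,1)$, and let $\eta_i=\theta_i\phi$ with independent $\theta_i\sim N(0,1/2)$. Assumptions 1–3 and Condition A hold, with $L=\lambda_1=1$ and $\Psi=2$.

Put $u=n^{-1}\sum_i(-1)^i\theta_i$ and $w=n^{-1}\sum_i(\theta_i-\bar\theta)^2$. The smoothers preserve constants, so in the basis $(\Gamma,\phi)$,

$$\widehat T=\begin{pmatrix}a^2&au\\au&w\end{pmatrix}.$$

If $\lambda$ is its larger eigenvalue, (2) gives

$$\widehat B=(\bar\theta-\tau)\phi,\qquad\tau=\frac{a^2u}{\lambda-w}=\frac{\lambda-a^2}{u}.$$

When $a=1$, we have $\tau=2u\{1+o_p(1)\}$, so $n^{1/2}(\bar\theta-\tau)$ converges to $N(0,5/2)$. The standardized estimator then has limiting covariance $(5/2)\Sigma_\eta$, and conclusion (ii) fails.

For every $a$, the variable $w-u^2$ is independent of $u$ and exceeds $a^2+1$ with positive probability. On that event $|\tau|\ge1/|u|$, because $\lambda\ge w$. Hence $E(\widehat B)$ does not exist. This remains true when $a\to\infty$, in which case all the hypotheses of Theorem 1 hold. The qualification on the centering therefore cannot be omitted under those hypotheses.

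## 5. Discussion

In the setting of Theorem 2(b), bounded factors can satisfy both conclusions only if $L=0$, that is, only if they are asymptotically orthogonal to the covariates. Dominant factors permit any $L$. When Condition A holds but Condition B fails, (3) gives the limit that should be used.

We have not treated estimated $q$, data-dependent bandwidths, or factors whose strengths grow at different rates. Like the original theorem, ours makes no assertion about the size of the bias $b_n-B$.

## Appendix

### A.1. Elementary bounds

For a function $f$ on the grid, and for such a function $A$ with $n$ rows, define

$$\|f\|_*=\|f\|_m+\|S_\alpha f\|_\infty+\|S_\beta f\|_\infty,\qquad\|A\|_\dagger=n^{-1/2}\sup_{|c|\le1}\|c^\top A\|_* .$$

Orders of magnitude of grid functions refer to $\|\cdot\|_*$ unless stated otherwise. Assumption 4 and the Cauchy–Schwarz inequality give, uniformly in $f$,

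$$\|f\|_*=O(\|f\|_\infty),\qquad\|f\|_*=o(m^{1/2})\|f\|_m.\tag{A1}$$

Assumption 4 also implies that $\|Sf-f\|_\infty\to0$ and that grid averages converge to integrals, uniformly over bounded equicontinuous families. Both statements therefore hold in probability for tight sequences of continuous functions.

**Lemma 1.** *Let Assumptions 3 and 4 hold, let $S$ be either smoother, and let $c\in\mathbb R^n$ be nonrandom.*

*(a) Uniformly in $|c|\le1$, we have $E\|Sc^\top\epsilon\|_\infty^r\to0$ and $E\|c^\top\epsilon\|_*=O(1)$. For nonrandom $f$, the $L^r$ norm of $\langle c^\top\epsilon,f\rangle_m$ is $O(m^{-1/2}\|f\|_m)$.*

*(b) If $\max_i|c_i|=O(n^{-1/2})$, then $c^\top\eta$ is tight in the supremum norm. Consequently, for any sequence $c$, we have $c^\top e=O_p(n^{1/2}\max_i|c_i|)$.*

*(c) We have $\|\eta\|_\dagger=O_p(1)$ and $\|\epsilon\|_\dagger=o_p(1)$.*

*Proof.* (a) By the Marcinkiewicz–Zygmund inequality, a linear combination of the errors has $L^r$ norm at most a constant times the Euclidean norm of its coefficients. This gives the last assertion and $E\|c^\top\epsilon\|_m=O(1)$. It also shows that $(mh^d)^{1/2}Sc^\top\epsilon$ has values of order $1$ and increments of order $|s-t|/h$ in $L^r$. Since $r>d$, Kolmogorov's chaining bound shows that its supremum over a cube of side $h$ is bounded in $L^r$ (van der Vaart & Wellner, 1996, Theorem 2.2.4). Summing over $O(h^{-d})$ cubes gives

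$$E\|Sc^\top\epsilon\|_\infty^r=O\{h^{-d}(mh^d)^{-r/2}\}=o(1).$$

(b) Let $\omega_t$ denote the modulus of continuity at scale $t$. Symmetrization and contraction (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.4) give

$$E\omega_t(c^\top\eta)\le4\max_i|c_i|\,E\omega_t\Big(\sum_i\eta_i\Big).$$

The central limit theorem for $\eta_1$ implies $\lim_{t\to0}\limsup_nn^{-1/2}E\omega_t(\sum_i\eta_i)=0$ (van der Vaart & Wellner, 1996, Lemma 2.3.11). Pointwise variances are bounded, so tightness follows. The bound on $c^\top e$ follows from this and (a) by rescaling.

(c) The Cauchy–Schwarz inequality gives $\|\eta\|_\dagger^2\le n^{-1}\sum_i\|\eta_i\|_*^2=O_p(1)$. The same inequality and (a) handle the two smoothed parts of $\|\epsilon\|_\dagger$. The square of the remaining part is $\|n^{-1}\langle\epsilon,\epsilon\rangle_m\|$. This matrix has expected squared Frobenius norm $O(n^{-1}+m^{-1})$, the two terms coming from its diagonal and off-diagonal entries. ∎

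### A.2. The leading eigenspace

Put $F_0=B/a+X^+Z\Gamma$, $\rho=F_0-S_\beta F_0$ and $g=S_\beta X^+e$. Then $\rho=o(1)$, $g=O_p(n^{-1/2})$, and

$$\mathcal R=\mu+a^{-1}(e-Xg),\qquad\mu=Z^*\Gamma+X\rho.$$

By Lemma 1(c),

$$\|\mathcal R-Z^*\Gamma-\kappa\eta\|_\dagger=o_p(1).\tag{A2}$$

Write $T(A,A')f=n^{-1}\langle f,A\rangle_mA'$. As a map from $\|\cdot\|_m$ to $\|\cdot\|_*$, this has norm at most $\|A\|_\dagger\|A'\|_\dagger$. We compare $\widehat T=T(\mathcal R,\mathcal R)$ with the nonrandom operator

$$T_0=E\,T(\mu+e/a,\ \mu+e/a).$$

Because $T_0$ retains the smoothing and discretization errors, no rates are needed for them.

Let $\mathcal C_m=E\,T(\eta,\eta)$, the grid version of $\mathcal C$. Let $\mathbb G_n(s,t)=n^{-1/2}\sum_i\{\eta_i(s)^\top\eta_i(t)-\Sigma_\eta(s,t)\}$, which is tight. Uniformly in $\|f\|_m\le1$,

$$\widehat Tf\ \text{ and }\ T_0f\ \text{ both equal }\ \langle f,\Gamma\rangle_mD\Gamma+\kappa^2\mathcal C_mf+o_p(1).\tag{A3}$$

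For $\widehat T$, this follows from (A2), the bound $n^{-1}Z^{*\top}\eta=o_p(1)$ and the tightness of $\mathbb G_n$. For $T_0$, it follows from $\rho=o(1)$, the bound $\|E\,T(\epsilon,\epsilon)f\|_m=O(m^{-1})$ and (A1).

Moreover $\|\mathcal C_m\|\to\|\mathcal C\|$. This is immediate for continuous kernels of finite rank, and such kernels approximate $\Sigma_\eta$ uniformly by Mercer's theorem.

Now assume Condition A, so that $\kappa^2\mathcal C_m\Gamma=o(1)$. Up to $o_p(1)$, the operators in (A3) are block diagonal, with block $D$ on the row space of $\Gamma$ and a block of norm at most $\kappa^2\|\mathcal C\|$ on its complement. By Weyl's inequality, their first $q$ eigenvalues tend to $\lambda_1,\ldots,\lambda_q$, and their other eigenvalues are at most $\kappa^2\|\mathcal C\|+o_p(1)$.

It is convenient to calculate modulo the rows of $\Gamma$. Write $f\equiv f'$ if $f-f'=H\Gamma+o_p(1)$ for some $H=O_p(1)$. By (A3), $\widehat Tf\equiv T_0f\equiv\kappa^2\mathcal C_mf$ whenever $\|f\|_m=O_p(1)$. We also have a cancellation rule:

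$$\text{if }\lambda\to\lambda_l\text{ in probability and }(\lambda-\kappa^2\mathcal C_m)f\equiv0,\text{ then }f\equiv0.\tag{A4}$$

To prove it, write $(\lambda-\kappa^2\mathcal C_m)f=H\Gamma+o_p(1)$ and put $f'=f-H\Gamma/\lambda$. Then $(\lambda-\kappa^2\mathcal C_m)f'=o_p(1)$. Since $\kappa^2\|\mathcal C\|<\lambda_l$, we get $\|f'\|_m=o_p(1)$. Hence $\lambda f'=\kappa^2\mathcal C_mf'+o_p(1)$ is $o_p(1)$ in $\|\cdot\|_*$ as well.

By (A4), the $q$ leading unit eigenfunctions of both operators are $\equiv0$. In particular, the projection $\widehat P$ onto those of $\widehat T$ satisfies $\widehat Pf\equiv0$ whenever $\|f\|_m=O_p(1)$.

Let the rows $v_l$ of $V_0$ be leading orthonormal eigenfunctions of $T_0$, with eigenvalues $\lambda_{nl}$. Every subsequence has a further subsequence along which $V_0=H\Gamma+o(1)$ for a fixed orthogonal $H$, and (A3) gives $HD=DH$. Replacing $(Z,\Gamma)$ by $(ZH^\top,H\Gamma)$ changes neither $D$ nor conclusion (i) nor the expansion (A7) below. As these are statements of convergence in probability, we may assume that $V_0=\Gamma+o(1)$.

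Define $\xi_n=n^{1/2}X^+\eta$ and $\zeta_n=n^{-1/2}D^{-1}Z^{*\top}\eta$, and construct $\tilde\zeta_n$ and $\mathbb B_n$ from them as in (3). Lemma 1(b), the Lindeberg theorem and $X^\top Z^*=0$ show that $(\xi_n,\zeta_n)$ converges weakly to $(\xi,\zeta)$. The inverses defining $\tilde\zeta_n$ are bounded in the supremum norm, because $\mathcal C$ maps $L^2$ boundedly into the continuous functions. Thus $\tilde\zeta_n$ is tight, and $\mathbb B_n$ converges weakly to $\mathbb B$.

**Lemma 2.** *Under Assumptions 1–4 and Condition A, with $V_0=\Gamma+o(1)$, the function $\delta=an^{1/2}(\widehat PV_0-V_0)$ satisfies*

$$\delta\equiv\tilde\zeta_n+n^{-1/2}D^{-1}Z^{*\top}\epsilon.$$

*Proof.* Since $\widehat P$ commutes with $\widehat T$ and $T_0v_l=\lambda_{nl}v_l$, we have the exact identity

$$(\lambda_{nl}-\widehat T)\delta_l=(I-\widehat P)u_l,\qquad u_l=an^{1/2}(\widehat T-T_0)v_l.\tag{A5}$$

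Expand $\widehat T$ bilinearly. Each term containing $a^{-1}Xg$ pairs $a^{-1}g$ with $n^{-1}X^\top A$, where $A$ is $\mu$, $e/a$ or $Xg/a$. In each case $n^{-1}X^\top A=o_p(1)$, using $X^\top Z^*=0$ for the first. These terms contribute $o_p(1)$ to $u_l$, and so

$$u_l=\frac{\langle v_l,\mu\rangle_me}{n^{1/2}}+\frac{\langle v_l,e\rangle_m\mu}{n^{1/2}}+\frac1{an^{1/2}}\sum_i\big\{\langle v_l,e_i\rangle_me_i-E\langle v_l,e_i\rangle_me_i\big\}+o_p(1).\tag{A6}$$

Let $z_l$ be the $l$th column of $n^{-1/2}Z^*$. Since $\langle v_l,\mu_i\rangle_m=Z^*_{il}+o(1)$ uniformly in $i$, Lemma 1(b) shows that the first term is $z_l^\top e+o_p(1)$. The second term is

$$\langle v_l,n^{-1/2}Z^{*\top}e\rangle_m\Gamma+\langle v_l,n^{-1/2}X^\top e\rangle_m\rho\equiv0.$$

For the third term, let $\gamma_l$ be the $l$th row of $\Gamma$, and split $\langle v_l,e_i\rangle_me_i$ into three parts.

1. The part $\langle v_l,\epsilon_i\rangle_me_i$ has mean square $O(m^{-1})$ in $\|\cdot\|_m$, by Lemma 1(a), the independence of $\eta$ and $\epsilon$, and $r\ge4$. Its contribution is $O_p(m^{-1/2})$ in that norm, and hence $o_p(1)$ by (A1).

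2. The part $\langle v_l,\eta_i\rangle_m\epsilon_i$ contributes $c^\top\epsilon$, where $c$ depends only on $\eta$ and $E|c|^2=a^{-2}\langle\mathcal C_mv_l,v_l\rangle_m\to0$. This is $o_p(1)$ by Lemma 1(a), applied conditionally on $\eta$.

3. The part $\langle v_l,\eta_i\rangle_m\eta_i$ contributes $(am)^{-1}\sum_kv_l(s_k)\mathbb G_n(s_k,\cdot)$. By tightness this is $\kappa\int\gamma_l(s)\mathbb G_n(s,\cdot)p(s)\,ds+o_p(1)$, and the leading term vanishes by Condition A.

Hence $u_l\equiv z_l^\top e$, and in particular $u_l=O_p(1)$. As $\delta_l$ lies in the range of $I-\widehat P$, the eigenvalue gap and (A5) give $\|\delta_l\|_m=O_p(1)$. Thus (A5) reduces to

$$(\lambda_{nl}-\kappa^2\mathcal C_m)\delta_l\equiv z_l^\top e.$$

The function $\tilde\zeta_{nl}+z_l^\top\epsilon/\lambda_l$ satisfies the same congruence. Indeed, $(\mathcal C_m-\mathcal C)\tilde\zeta_{nl}=o_p(1)$ by tightness. Also $\mathcal C_mz_l^\top\epsilon\to0$ in probability at each point by Lemma 1(a), and the convergence is uniform because $\Sigma_\eta$ is uniformly continuous and $\|z_l^\top\epsilon\|_m=O_p(1)$. Subtract the two congruences and apply (A4). ∎

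### A.3. Proofs of Theorem 1 and Theorem 2(a)

*Step 1: the factor space.* By Lemma 2, $\widehat V=\widehat PV_0=\Gamma+o_p(1)$, so we may use $\widehat V$ in (2) with probability tending to one. Since $F=\kappa B+L\Gamma+o_p(1)$ and $[B,\Gamma]=0$, we have $K_1(F,\widehat V)\to L$ in probability. By (A2), the matrix spanning $\operatorname{col}(\widehat G)$ in (2) equals, in Euclidean norm,

$$Z^*+\kappa\langle\eta,\Gamma\rangle_m+XL+o_p(n^{1/2})=Z+o_p(n^{1/2}).$$

The last equality uses $\kappa^2E|\langle\eta_1,\Gamma\rangle_m|^2\to0$. This proves (i). Block inversion of $W^\top W/n$ then gives $n\widehat M\widehat M^\top\to\Psi$ in probability.

*Step 2: linearization.* Define $b_n=a\Phi(F_0,V_0)$. The map $\Phi$ is built from linear and bilinear maps that are bounded in $\|\cdot\|_*$ uniformly in $n$, and from the inverses of two matrices. At $(F_0,V_0)$ these matrices tend to $\Omega$ and $I_q$. As a map into the continuous functions, $\Phi$ therefore has uniformly bounded second derivatives on a ball of fixed radius about that point. Also

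$$(F,\widehat V)=(F_0,V_0)+(an^{1/2})^{-1}(n^{1/2}X^+e,\ \delta).$$

By Taylor's theorem, $n^{1/2}(\widehat B-b_n)$ equals the derivative of $\Phi$ in the direction $(n^{1/2}X^+e,\delta)$, up to $o_p(1)$.

By Lemmas 1 and 2, the smoothed directions are $\xi_n+o_p(1)$ and $\chi+o_p(1)$, where $\chi=\tilde\zeta_n+H\Gamma$ with $H=O_p(1)$. At $(F_0,V_0)$ we have $K_1\to L$ and $K_2\to0$. The product rule gives their directional derivatives:

$$\dot K_1=\big([\xi_n-L\chi,\Gamma]+\kappa[B,\chi]\big)\Omega^{-1}+o_p(1),\qquad\dot K_2=\langle n^{1/2}X^+\epsilon,\Gamma\rangle_m+o_p(1)=o_p(1).$$

The derivative of $\Phi$ is therefore $\xi_n-L\chi-\dot K_1\Gamma+o_p(1)$. The terms involving $H$ cancel, because $[\Gamma,\Gamma]=\Omega$ and $[B,\Gamma]=0$. Hence

$$n^{1/2}(\widehat B-b_n)=\mathbb B_n+r_n,\qquad\|r_n\|_\infty=o_p(1).\tag{A7}$$

This completes the proof of Theorem 2(a).

*Step 3: the covariance.* The covariance operator of each row of $\xi$, $\zeta$ or $\tilde\zeta$ has the same null space as $\mathcal C$. A bounded linear functional on $L^2$ thus annihilates such a row almost surely if and only if it annihilates $\eta_1$ almost surely. Under Condition B it follows that $N=0$. Also $L\tilde\zeta=L\zeta$, since either $\kappa=0$ or $L=0$. Therefore $\mathbb B=\xi-L\zeta$, whose vectorization has covariance function $\Sigma_\eta\otimes\Psi$. Slutsky's lemma gives (ii).

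*Step 4: the centering.* Let $\mathcal E_n$ be the event that the estimator is defined and $\|r_n\|_\infty\le1$. Its probability tends to one, and $E(\|r_n\|_\infty\mid\mathcal E_n)\to0$. The process $\mathbb B_n$ is centered with uniformly bounded variances, so the Cauchy–Schwarz inequality gives

$$\sup_s|E\{\mathbb B_n(s)1_{\mathcal E_n}\}|=O\{\operatorname{pr}(\mathcal E_n^c)^{1/2}\}.$$

Hence $n^{1/2}\|E(\widehat B\mid\mathcal E_n)-b_n\|_\infty\to0$. Under uniform integrability the contribution of $\mathcal E_n^c$ is also negligible, and $n^{1/2}\|E(\widehat B)-b_n\|_\infty\to0$. ∎

### A.4. Proof of Theorem 2(b)

*Condition A.* The bound (A2) does not use Condition A. Put $\eta^\perp=(I_n-P_W)\eta$ and $Q=n^{-1}\langle\mathcal R,\mathcal R\rangle_m$. Lemma 1(b) gives $\|P_W\eta\|_\dagger=o_p(1)$, so in spectral norm

$$Q=n^{-1}\langle Z^*\Gamma+\kappa\eta^\perp,\ Z^*\Gamma+\kappa\eta^\perp\rangle_m+o_p(1).$$

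The diagonal block of $Q$ on $\operatorname{col}(Z^*)$ has smallest eigenvalue $\lambda_q+o_p(1)$. The complementary diagonal block has norm $\kappa^2\|\mathcal C\|+o_p(1)$, because $n^{-1}\langle\eta,\eta\rangle_m$ and $T(\eta,\eta)$ have the same nonzero eigenvalues. In particular, the $q$ leading eigenvalues of $Q$ stay away from zero. Since $P_XQ=o_p(1)$, it follows that $P_XU=o_p(1)$.

By (i), $n^{-1/2}Z=\widehat GH+o_p(1)$ for some random $H$. Applying $I_n-P_X$ gives $n^{-1/2}Z^*=(I_n-P_X)UH+o_p(1)$. Thus $H=O_p(1)$ and $\|UU^\top-P_{Z^*}\|=o_p(1)$.

As $U$ spans the leading eigenspace, we obtain $\lambda_q\ge\kappa^2\|\mathcal C\|$, and equality has been excluded. Moreover, the off-diagonal block $\kappa n^{-1}\langle\eta^\perp,\Gamma\rangle_mZ^{*\top}$ must be $o_p(1)$. Hence $\kappa^2n^{-1}\sum_i|\langle\eta_i,\Gamma\rangle_m|^2\to0$ in probability. Its limit is also $\kappa^2E|\langle\eta_1,\Gamma\rangle|^2$, which proves Condition A.

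*Condition B.* Part (a) now applies. A change of nonrandom centering cannot alter the covariance of the limit law, so $\mathbb B(s)$ and $\mathbb O(s)=\xi(s)-L\zeta(s)$ have the same covariance for every $s$.

If $\kappa=0$, then $[\mathbb O,\mathbb O]=[\mathbb B,\mathbb B]+N\Omega N^\top$. Taking expectations gives $N=0$ almost surely. By the independence of $\xi$ and $\zeta$, we get $[\xi,\Gamma]=0$, and hence $[\eta_1,\Gamma]=0$.

If $\kappa>0$, the rows of $\xi$ and $\tilde\zeta$ are orthogonal to those of $\Gamma$ in $L^2$. Writing $\|f\|_2^2=\operatorname{tr}\langle f,f\rangle$, we find

$$0=E\|\mathbb B\|_2^2-E\|\mathbb O\|_2^2=\sum_l|L_{\cdot l}|^2\big(E\|\tilde\zeta_l\|_2^2-E\|\zeta_l\|_2^2\big)+E|N|^2.$$

Each difference in parentheses is positive: along an eigenfunction of $\mathcal C$ with eigenvalue $\sigma>0$, passing from $\zeta_l$ to $\tilde\zeta_l$ multiplies the coordinate by $(1-\kappa^2\sigma/\lambda_l)^{-1}>1$. Thus $L=0$ and $N=0$. By independence, $[\xi,\Gamma]$ and $[B,\tilde\zeta]$ vanish separately. The observation in Step 3 of Section A.3 now gives Condition B. ∎

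### A.5. Local polynomial smoothers satisfy Assumption 4

Let $\mathcal S$ be convex with nonempty interior, and let the grid points be independent with a density bounded away from zero and infinity. Let the kernel $\mathcal K$ be nonnegative, Lipschitz, compactly supported and positive at the origin. Suppose that the eigenvalues of the bandwidth matrix and of its pilot are of order $h$, where $h\to0$ and $mh^{d(1+2/r)}\to\infty$.

For a bandwidth matrix $H$, put $x_k=H^{-1}(s_k-s)$, and let $\psi$ be the vector of monomials in the local fit. The fitted coefficients have weights

$$(mh^d)^{-1}\Delta(s)^{-1}\psi(x_k)\mathcal K(x_k),\qquad\Delta(s)=(mh^d)^{-1}\sum_k\mathcal K(x_k)\psi(x_k)\psi(x_k)^\top.$$

By convexity, the part of $\mathcal S$ on which the kernel weight exceeds a fixed positive constant contains a ball with radius of order $h$. The eigenvalues of $E\Delta(s)$ are therefore bounded away from zero and infinity.

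Eventually $mh^d\ge m^{2/(r+2)}$. Bernstein's inequality on a net of polynomial size and the Borel–Cantelli lemma then give, almost surely, both $\sup_s\|\Delta(s)-E\Delta(s)\|\to0$ and the required bound on the number of grid points in a ball. Thus $\Delta^{-1}$ is bounded and has Lipschitz constant $O(h^{-1})$. The weight bounds follow after multiplying $h$ by a constant.

The bias correction subtracts the coefficients of degrees two and three in a local cubic fit, each multiplied by the corresponding moment of the local linear weights. These moments are bounded and have Lipschitz constant $O(h^{-1})$, so the weight bounds persist. The subtracted coefficients vanish on constant functions, so the weights still sum to one.
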